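# Constraints at every instant in finite-horizon continuous-time Markov decision processes: how many deterministic policies must be mixed?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo, Huang and Zhang proved, under drift, continuity and compactness conditions, that a finite-horizon continuous-time Markov decision process with $N$ constraints on expected total costs has an optimal policy mixing $N+1$ deterministic Markov policies. We add $m$ running constraints, each bounding the expectation of a $[0,1]$-valued cost at almost every instant. For Borel state and action spaces, under drift and growth conditions only, every policy is matched by a finite mixture of deterministic Markov policies. The match is exact in the $N+1$ total criteria, and the running costs are reproduced with time-averaged absolute error at most $\varepsilon$. The size of the mixture has an explicit bound independent of $N$. For $m\ge1$, a fixed horizon and a fixed bound on the transition rates, this bound is $O\big(m\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)\big)$, and an example shows that this order is best possible as $\varepsilon\to0$. Under the conditions of Guo, Huang and Zhang, with lower semicontinuous running costs, the mixture can be chosen to earn exactly the optimal value of a feasible problem.

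**Keywords.** Continuous-time Markov decision process, finite horizon, running constraint, mixture of deterministic Markov policies, occupation measure.

**Mathematics Subject Classification.** 90C40, 60J27

## 1 Introduction

We study a nonhomogeneous continuous-time Markov decision process (CTMDP) on $[0,T]$ with constraints of two kinds. There are $N$ *total* constraints, on expected costs accumulated over the horizon. There are also $m$ *running* constraints, on expected costs at each time. A cap on the probability that a queue is full is a running constraint, and so is a cap on the expected rate at which a resource is used. In discrete time, constraints of the latter type define the linear programming relaxation of a restless bandit [6].

For $m=0$, finite-state problems were treated through a maximum principle in [10]. The closest work to ours is that of Guo, Huang and Zhang [7]. Their Theorem 5.2 covers Borel models satisfying drift, continuity and compactness conditions. It shows that extreme performance vectors come from deterministic Markov policies, and that a mixture of $N+1$ such policies is optimal. The sufficiency of randomized Markov policies is studied in greater generality in [3]. In discrete time, finite mixtures are obtained in [2, 5, 9, 12], and randomization is removed from atomless models in [1, 4, 9].

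These mixture theorems concern finitely many constraints, whereas one running constraint is a continuum of them. Imposing a total constraint on each of many short intervals does not help, because a policy can meet all these averages while its cost oscillates between $0$ and $1$. The standard dimension-free tool, Maurey's sampling argument [11], asks for about $\varepsilon^{-2}$ components to reach accuracy $\varepsilon$. We know of no earlier result determining the size of mixtures under running constraints.

Our results are the following. Running costs take values in $[0,1]$, and their errors are measured by the time average of the largest absolute error.

1. Under drift and growth conditions, with no continuity or compactness, every policy is matched by a mixture of at most
$$1+\lceil e\,m(n+1)\ln(2/\varepsilon)\rceil$$
deterministic Markov policies, exactly in the total criteria and within $\varepsilon$ in the running costs (Theorem 5.1). Here $n$ is an upper $\varepsilon/2$-quantile of the number of rings of a clock dominating the jumps. For bounded rates, $n=O(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$.

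2. Under the assumptions of [7], with lower semicontinuous running costs and a feasible problem, such a mixture earns the optimal value, meets the total constraints exactly, and violates the running constraints by at most $\varepsilon$ (Theorem 5.2).

3. For each $m\ge1$ there is a model, with rates at most one and satisfying the assumptions of [7], that needs at least a constant times $m\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)$ components for all small $\varepsilon$ (Theorem 5.3). In particular, no finite mixture solves that problem exactly.

For $m=0$, Theorem 5.2 replaces the $N+1$ policies of [7] by one. For bounded data this special case can also be deduced from the theorem of Feinberg and Piunovskiy [4] by uniformization, since time is an atomless coordinate. We use it as a tool and include a proof. The contribution of this paper is the case $m\ge1$.

The upper bound is obtained by splitting off deterministic policies with geometrically decreasing weights. Geometric splitting is familiar for probability distributions; see, e.g., [8]. The difficulty here is dynamic. A heavy component cannot take a rare action without overshooting a running cost. Avoiding rare actions, however, inflates its share of the states reached later. We balance these two effects, and the lower bound shows that the resulting loss is real. We also use a random form of the classical chattering method [14], and the relation between faces and bounded densities that appears in [2].

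Section 2 states the problem and Section 3 collects preliminary facts. Section 4 develops the operations on occupation measures, Section 5 proves the main theorems, and Section 6 concludes.

## 2 Optimal control problem

We use the model of [7] on $[0,T]$. The state space $S$ and the action space $A$ are Borel spaces. The set
$$K=\{(t,x,a):t\in[0,T],\ x\in S,\ a\in A(t,x)\}$$
is Borel and contains the graph of a Borel map $[0,T]\times S\to A$. The transition rates $q(dy|t,x,a)$ form a Borel signed kernel, nonnegative off $\{x\}$, with $q(S|t,x,a)=0$. The initial distribution is $\gamma$. We are given Borel functions
$$r_k:K\to\mathbb R,\quad g_k:S\to\mathbb R\quad(0\le k\le N),\qquad c:K\to[0,1]^m,\quad b:[0,T]\to[0,1]^m,$$
and constants $d_1,\dots,d_N$.

A policy $\pi$ is a predictable, history-dependent distribution $\pi_t(da)$ on $A(t,\xi_{t-})$, where $\xi$ is the state process. The jump intensities are the $\pi_t$-averages of $q$. A Markov policy has the form $\phi(da|t,\xi_{t-})$. It is deterministic if $\phi(\cdot|t,x)=\delta_{f(t,x)}$ for a Borel map $f$, and is then denoted by $f$. Put
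$$\eta_t^\pi(dx,da)=\mathbb E^\pi\big[I_{\{\xi_t\in dx\}}\pi_t(da)\big],$$
and let $p_t^\pi$ be its marginal on $S$. The occupation measure of [7] is $\eta^\pi_t\,dt$. Writing $\langle\cdot,\cdot\rangle$ for integration at a fixed time, define
$$V_k(\pi)=\int_0^T\langle\eta_t^\pi,r_k\rangle\,dt+\langle p_T^\pi,g_k\rangle,\qquad C^\pi(t)=\langle\eta^\pi_t,c\rangle\in[0,1]^m,$$
and $V=(V_0,\dots,V_N)$. The problem is
$$\text{maximize }V_0(\pi)\quad\text{subject to}\quad V_k(\pi)\le d_k\ \ (1\le k\le N),\qquad C^\pi(t)\le b(t)\ \text{ for a.e. }t.\tag{2.1}$$
Its value is denoted by $V^*$. For $z:[0,T]\to\mathbb R^m$ let
$$\|z\|=\frac1T\int_0^T\max_j|z_j(t)|\,dt,$$
with $\|z\|=0$ if $m=0$.

**Definition 2.1.** A policy $\sigma$ is a *mixture* of finitely many deterministic Markov policies $f_l$ if $\eta^\sigma=\sum_lw_l\eta^{f_l}$ for constants $w_l\ge0$ with sum one.

This is the notion used in [7]. The same criteria are obtained by drawing $l$ once, at time zero, and then following $f_l$.

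## 3 Preliminaries

The following assumption is in force throughout.

**Assumption 3.1.** There are Borel functions $W\ge1$ and $\lambda>0$ on $S$, and a constant $M$, such that:

(i) $q(S\setminus\{x\}|t,x,a)\le\lambda(x)\le MW(x)$ and $\int W(y)q(dy|t,x,a)\le MW(x)$ on $K$, and $\langle\gamma,W\rangle<\infty$;

(ii) for every $\delta>0$ there is $M_\delta$ with $|r_k(t,x,a)|+|g_k(x)|\le M_\delta+\delta W(x)$ on $K$ for all $k$.

**Remark 3.1.** For bounded data, take $W\equiv1$ and $\lambda$ constant. Assumptions 3.1, 3.2 and 4.1(ii) of [7] also imply ours. Take for $W$ their function $\omega'$, and for $\lambda$ a multiple of their function $\omega$. Part (ii) holds because $\omega$ is bounded on compact sets and $\omega/\omega'$ is small outside large ones.

By [7, Lemma 3.1], condition (i) implies that under every policy the process is nonexplosive and
$$\langle p_t^\pi,W\rangle\le M_1:=e^{MT}\langle\gamma,W\rangle,\qquad 0\le t\le T.\tag{3.1}$$
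(There $W$ is continuous, which can be arranged by refining the topology without changing the Borel sets.) For $L\ge2M_\delta$, condition (ii) gives $|r_k|I_{\{|r_k|>L\}}\le2\delta W$, and likewise for $g_k$. This has the following consequence.

**(U)** Truncating the rewards at level $L$ changes $V$ by $o(1)$ as $L\to\infty$, uniformly over policies. In particular, $V$ converges along any sequence of policies for which $p_T$, and $\eta_t$ for a.e. $t$, converge in total variation to those of a policy.

We realize the process by the usual thinning construction. In state $x$ a clock rings at rate $\lambda(x)$. At a ring at time $t$, an action $a$ is drawn from the policy. The next state, possibly $x$ again, is drawn from $Q(\cdot|t,x,a)/\lambda(x)$, where
$$Q(dy|t,x,a)=q(dy|t,x,a)+\lambda(x)\delta_x(dy)\ge0.$$
Let $R$ be the number of rings in $[0,T]$, and put
$$\tau(n)=\sup_{\phi\text{ Markov}}P^\phi(R\ge n).$$
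By (3.1), $\tau(n)\le MM_1T/n$. If $\lambda\equiv\Lambda$, then $R$ is Poisson and
$$\tau(n)\le(\Lambda T)^n/n!\,.\tag{3.2}$$

All disintegrations and densities below are chosen jointly Borel in time and state. We write $p_t\otimes\phi$ for $p_t(dx)\phi(da|t,x)$.

A *flow* is a Borel family $(\eta_t)_{t\le T}$ of probabilities on the admissible state-action pairs whose state marginals satisfy, for every $t$,
$$p_t(dy)=e^{-\lambda(y)t}\gamma(dy)+\int_0^te^{-\lambda(y)(t-s)}\int Q(dy|s,x,a)\,\eta_s(dx,da)\,ds.\tag{3.3}$$
The quantities $V$ and $C$ are defined for flows by the formulas of Section 2. The next lemma is a form of the characterizations in [7, Theorem 4.1] and [3].

**Lemma 3.1.**

(a) Every policy generates a flow.

(b) If $\eta$ is a flow and $\eta_t=p_t\otimes\phi$ for a.e. $t$, then $p_t=p_t^\phi$ for all $t$. Hence every flow is generated by a Markov policy.

(c) Flows form a convex set. If $\eta,\eta'$ are flows with $\theta\eta'\le\eta$ and $0<\theta<1$, then $(\eta-\theta\eta')/(1-\theta)$ is a flow.

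(d) Let $\psi\le L\phi$ be Markov policies. The rule that uses $\psi$ at the first $n$ rings and $\phi$ afterwards generates a flow
$$\eta'_t=\mu_t\otimes\psi+\nu_t\otimes\phi,\qquad\text{where}\quad\mu_t+\nu_t\le L^np_t^\phi,\quad\nu_t(S)\le\tau(n).$$

*Proof.* For (a), decompose according to the last ring before $t$.

For (b), let $E_s$ denote multiplication by $e^{-\lambda s}$, and let $Q_s^\phi$ be the $\phi$-average of $Q$ at time $s$. Decomposing according to the number of rings gives
$$p_t^\phi=\sum_{i\ge0}\int_{0<t_1<\dots<t_i<t}\gamma E_{t_1}Q^\phi_{t_1}E_{t_2-t_1}\cdots Q^\phi_{t_i}E_{t-t_i}\,dt_1\cdots dt_i.\tag{3.4}$$
Iterating (3.3) shows that $p_t$ dominates every partial sum. Both $p_t$ and $p_t^\phi$ are probabilities, so they are equal.

Part (c) holds because (3.3) is affine.

In (d), the law of the ring times, actions and states has a density with respect to its law under $\phi$. This density is a product of at most $n$ factors, each at most $L$. Let $\mu_t$ be the law of $\xi_t$ on the event that fewer than $n$ rings have occurred by time $t$, and $\nu_t$ its law on the complement. The first bound follows, and (3.3) holds as in (a). The time of the $n$th ring has the same law as under $\psi$, which gives the second bound. □

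Thus $\mathcal U=\{V(\pi):\pi\text{ a policy}\}$ is a bounded convex subset of $\mathbb R^{N+1}$. For $v\in\mathcal U$, let $F(v)$ be the face of $\mathcal U$ that contains $v$ in its relative interior [13, Theorem 18.2]. Recall that $F(v)=\mathcal U\cap\operatorname{aff}F(v)$, and that $F(v')\subseteq F(v)$ when $v'\in F(v)$. Our approximations will stay in this face, so that their errors can be corrected exactly.

**Lemma 3.2.** If $\eta,\eta'$ are flows and $\eta'_t\ll\eta_t$ for a.e. $t$, then $V(\eta')\in F(V(\eta))$.

*Proof.* Write $\eta=\eta^\phi$ and $\varrho=d\eta_t'/d\eta_t$. Put $H=\varrho/\int\varrho\,d\phi$ where the denominator is positive and finite, and $H=1$ elsewhere. The Markov policy $\phi'=H\phi$ disintegrates $\eta'_t$ for a.e. $t$, so $V(\phi')=V(\eta')$.

For an integer $L\ge1$, let $\psi_L$ draw an action from $\phi'$, keep it if $H\le L$, and otherwise redraw from $\phi$. Then $\psi_L\le(L+1)\phi$. Let $\eta^L$ be the flow of the rule using $\psi_L$ at the first $L$ rings and $\phi$ afterwards. Lemma 3.1(d) gives $\eta^L\le(L+1)^{L+1}\eta$. By Lemma 3.1(c), $V(\eta^L)\in F(V(\eta))$.

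This rule and $\phi'$ can be coupled so that their paths agree whenever, under $\phi'$, we have $R<L$ and $H\le L$ at every ring. The probability of that event tends to one. Also $\psi_L(\cdot|t,x)\to\phi'(\cdot|t,x)$ in total variation. By (U), $V(\eta^L)\to V(\phi')$. The limit lies in $\mathcal U\cap\operatorname{aff}F(V(\eta))$. □

## 4 Occupation measures

We first show how a random choice can be spread out in time. We then use this to reduce the support of a policy and to split off a deterministic component.

A random choice whose law is Borel in $(t,x)$ can be realized as a Borel function of $(t,x,u)$, with $u$ uniform on $[0,1)$. If admissibility, or a bound on the number of atoms, holds only for almost every $u$, we substitute a fixed admissible selector on the exceptional set.

Let $\kappa(da|t,x,u)$ be a Borel stochastic kernel concentrated on $A(t,x)$. Its *mean* is the Markov policy $\phi=\int_0^1\kappa\,du$. Divide $[0,T]$ into intervals $I_0,I_1,\dots$ of length $h$. Take independent uniform variables $U_i$ and an independent Brownian motion $B$, and set
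$$U(t)=U_i+B(t)\pmod 1\quad(t\in I_i),\qquad\kappa^h(da|t,x)=\kappa(da|t,x,U(t)).$$
Each realization of $U$ makes $\kappa^h$ a Markov policy. It is deterministic if the values of $\kappa$ are Dirac measures. We write $\mathbf E$ for expectation over $U$, and use the same $U$ when several kernels occur together.

**Lemma 4.1.**

(a) For every $t$ and every bounded Borel $G$ on $K$,
$$\mathbf E\big|\langle\eta_t^{\kappa^h}-p_t^\phi\otimes\kappa^h,G\rangle\big|\to0\quad\text{as }h\to0.$$

(b) $V(\kappa^h)\to V(\phi)$ in probability.

(c) For each $h$, $V(\kappa^h)\in F(V(\phi))$ almost surely.

*Proof.* (a) Suppose first that the rates are bounded. Let $P_i$ and $\bar P_i$ be the transition operators across $I_i$ under $\kappa^h$ and $\phi$. In the operator norm on bounded Borel functions, each is the identity plus the integral of its generator over $I_i$, up to $O(h^2)$. Given $B$, the $P_i$ are independent, and
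$$P_i-\bar P_i=O(h),\qquad\mathbf E[P_i\,|\,B]-\bar P_i=O(h^2).$$
Let $t\in I_j$ and $g(x)=\int G(t,x,a)\kappa^h(da|t,x)$. Condition on $(B,U_j)$, which fixes $g$. We have
$$\langle p_{jh}^{\kappa^h}-p_{jh}^\phi,g\rangle=\sum_{i<j}\gamma P_0\cdots P_{i-1}(P_i-\bar P_i)\bar P_{i+1}\cdots\bar P_{j-1}g.$$
Each summand is a martingale difference of size $O(h)$ plus a term of size $O(h^2)$. The sum is therefore $O(\sqrt h)$ in $L^2$. Passing from $jh$ to $t$ costs $O(h)$.

In general, make the states with $\lambda(x)>L$ absorbing. The new model has bounded rates and still satisfies (3.1). Hence these states are reached with probability at most $MM_1/L$ under any policy. The two models agree until then, so (a) follows by letting $L\to\infty$.

(b) By (U), we may assume the rewards bounded. The terminal term converges by (a). Also by (a), the integral term may be replaced by $\int_0^T\langle p_t^\phi\otimes\kappa^h,r_k\rangle dt$. Given $B$, this is a sum of $T/h$ independent terms of size $O(h)$. Its mean is $\int_0^T\langle\eta_t^\phi,r_k\rangle dt$ and its variance is $O(h)$.

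(c) Fix $t>0$ and a Borel set $\Gamma$ with $\eta^\phi_t(\Gamma)=0$. By (3.4), the $i$th term of $\eta_t^{\kappa^h}(\Gamma)$ has the form
$$\int G_i\big(t_1,\dots,t_i;U(t_1),\dots,U(t_i),U(t)\big)\,dt_1\cdots dt_i,\qquad G_i\ge0.$$
The $i$th term of $\eta_t^\phi(\Gamma)$ is obtained by integrating the last $i+1$ arguments against Lebesgue measure instead. Hence $G_i=0$ almost everywhere. Because of the Brownian term, the values of $U$ at distinct positive times have a joint density. Thus $\mathbf E\,\eta_t^{\kappa^h}(\Gamma)=0$.

Consequently, for every event $\mathcal A$ of positive probability, $\mathbf E[\eta^{\kappa^h}|\mathcal A]$ is a flow to which Lemma 3.2 applies. So $\mathbf E[V(\kappa^h)|\mathcal A]\in F(V(\phi))$ for all such $\mathcal A$. This forces $V(\kappa^h)\in\operatorname{aff}F(V(\phi))$ almost surely, and (c) follows. □

The next lemma is the continuous-time counterpart of the purification theorem of [4].

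**Lemma 4.2.** Every $v\in\mathcal U$ equals $V(f)$ for a deterministic Markov policy $f$.

*Proof.* For a Borel set $D\subseteq[0,T]$ and a selector $f$, let $\mathbb M(D,f)$ be the model in which only $f(t,x)$ is available when $t\in D$. It satisfies Assumption 3.1. Write $|\cdot|$ for Lebesgue measure. We claim that if $v$ is attainable in $\mathbb M(D,f)$, then it is attainable in some $\mathbb M(D',f')$ with
$$D'\supseteq D,\qquad f'=f\text{ on }D\times S,\qquad|D'^c|\le\tfrac23|D^c|.$$

Work in $\mathbb M(D,f)$, and let $d$ be the dimension of the face $F(v)$ in that model. Choose flows $\eta^0,\dots,\eta^d$ whose performance vectors form a $d$-simplex in $F(v)$ with barycenter $v$. Let $\eta^\phi$ be their average. For small $\rho>0$, the flows $(1-\rho)\eta^\phi+\rho\eta^i$ have densities in $[3/4,3/2]$ with respect to $\eta^\phi$. They are therefore generated by Markov policies $\psi_i\ge\phi/2$. The vectors $V(\psi_i)$ again form a $d$-simplex with barycenter $v$.

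Let $a(t,x,u)$ have law $\phi(\cdot|t,x)$. Define
$$\kappa_i=\delta_{a(t,x,2u)}\quad\text{for }u<\tfrac12,\qquad\kappa_i=2\psi_i-\phi\quad\text{for }u\ge\tfrac12.$$
The mean of $\kappa_i$ is $\psi_i$. By Lemma 4.1(b),(c), the convex hull of the $V(\kappa_i^h)$ contains $v$ with probability tending to one.

All the $\kappa_i^h$ equal one deterministic rule $f'$ on $D'=D\cup\{t:U(t)<1/2\}$. Since $\mathbf E|D'^c|=|D^c|/2$, we have $|D'^c|\le\frac23|D^c|$ with probability at least $1/4$. The performance set of $\mathbb M(D',f')$ is convex, so the claim follows.

Iterate from $D=\emptyset$. We obtain increasing sets $D_i$ with $|D_i^c|\to0$, a selector $f$, and Markov policies $\phi_i$ that equal $f$ on $D_i$ and satisfy $V(\phi_i)=v$. The processes under $\phi_i$ and $f$ can be coupled until a ring occurs in $D_i^c$. This has probability at most $MM_1|D_i^c|$. By (U), $V(f)=v$. □

Call a Markov policy *thin* if each $\phi(\cdot|t,x)$ is concentrated on at most $m+1$ actions.

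**Lemma 4.3.** For every Markov policy $\phi$ and $\delta>0$, there is a thin policy $\psi$ with
$$V(\psi)\in F(V(\phi)),\qquad|V(\psi)-V(\phi)|\le\delta,\qquad\|C^\psi-C^\phi\|\le\delta.$$

*Proof.* Partition $[0,1]^m$ into Borel sets $Z_1,\dots,Z_L$ of diameter at most $\delta/4$, and pick $z_i\in Z_i$. For a probability vector $\beta\in\mathbb R^L$, consider the polytope of probability vectors $\beta'$ with $\sum_i\beta'_iz_i=\sum_i\beta_iz_i$. Its vertices have at most $m+1$ nonzero entries. So $\beta$ is a convex combination of $L$ points of the polytope, each with at most $m+1$ nonzero entries. The set of such representations has a compact graph over $\beta$, and hence admits a Borel selection.

Apply this with $\beta_i=\phi(\{a:c(t,x,a)\in Z_i\}|t,x)$. Draw $\beta'$ according to the selected representation. Independently, for each $i$ with $\beta_i>0$, draw $a_i$ from $\phi$ conditioned on $c\in Z_i$. The kernel $\kappa=\sum_i\beta'_i\delta_{a_i}$ has mean $\phi$ and at most $m+1$ atoms. Moreover,
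$$\max_j\Big|\int c_j\,d\kappa-\int c_j\,d\phi\Big|\le\delta/2.$$
By Lemma 4.1, a suitable realization of $\kappa^h$ has the required properties. □

The following splitting step is the center of the argument.

**Lemma 4.4.** Let $m,n\ge1$ and $\theta=1/(e\,m(n+1))$. For every thin policy $\phi$ and $\delta>0$, there are a deterministic Markov policy $f$ and a thin policy $\psi$ such that $V(f),V(\psi)\in F(V(\phi))$ and
$$|\theta V(f)+(1-\theta)V(\psi)-V(\phi)|\le\delta,\tag{4.1}$$
$$\|\theta C^f+(1-\theta)C^\psi-C^\phi\|\le\theta\tau(n)+\delta.\tag{4.2}$$

*Proof.* Put $s=1/(m(n+1))$, so that $s\le1/(m+1)$ and $e\theta=s$. Let $\tilde\phi$ be $\phi$ conditioned on its atoms of mass at least $s$. At most $m$ atoms are removed, so
$$\tilde\phi\le\frac{\phi}{1-ms}=\Big(1+\frac1n\Big)\phi.$$
Lemma 3.1(d) gives a flow $\eta'_t=\mu_t\otimes\tilde\phi+\nu_t\otimes\phi$ with
$$p'_t=\mu_t+\nu_t\le e\,p_t^\phi,\qquad\nu_t(S)\le\tau(n).$$
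Choose densities
$$\alpha(t,x)=\frac{d\mu_t}{dp'_t}(x)\in[0,1],\qquad\zeta(t,x)=\theta\frac{dp'_t}{dp_t^\phi}(x)\in[0,s].$$
The Markov policy $\phi'=\alpha\tilde\phi+(1-\alpha)\phi$ generates $\eta'$.

At each $(t,x)$, choose an action $\hat a$ and a probability measure $\beta$ as follows.

- With probability $\alpha$, draw $\hat a$ from $\tilde\phi$ and set $\beta=\delta_{\hat a}$.
- With probability $1-\alpha$, draw $\hat a$ from $\phi$ and set $\beta=\phi$.

Both $\delta_{\hat a}$ and $\beta$ have mean $\phi'$. In the first case $\phi(\{\hat a\})\ge s\ge\zeta$, so in both cases $\zeta\beta\le\phi$. Hence
$$\kappa=\frac{\phi-\zeta\beta}{1-\zeta}$$
is a probability with at most $m+1$ atoms.

Let $\phi''$ be the mean of $\kappa$, and put $p''_t=(1-\zeta)p_t^\phi/(1-\theta)$. Then
$$(1-\theta)\,p_t''\otimes\phi''=\eta_t^\phi-\theta\eta'_t.$$
By Lemma 3.1(b),(c), $p''_t\otimes\phi''$ is the flow of $\phi''$. Thus $V(\phi)=\theta V(\phi')+(1-\theta)V(\phi'')$, and both $V(\phi')$ and $V(\phi'')$ lie in $F(V(\phi))$.

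Before averaging over $u$, we have the identity
$$\theta\,p'_t\otimes\delta_{\hat a}+(1-\theta)\,p_t''\otimes\kappa-\eta^\phi_t=\theta\,p'_t\otimes(\delta_{\hat a}-\beta).\tag{4.3}$$
Integrate the right side against $c$. Every coordinate is bounded in absolute value by $\theta$ times the $p'_t$-measure of the states at which the second case occurred. The mean of this bound over $u$ is
$$\theta\langle p'_t,1-\alpha\rangle=\theta\nu_t(S)\le\theta\tau(n).$$

Now take $f(t,x)=\hat a(t,x,U(t))$ and $\psi=\kappa^h$. Since $U(t)$ is uniform, (4.3) and Lemma 4.1(a) give
$$\mathbf E\|\theta C^f+(1-\theta)C^\psi-C^\phi\|\le\theta\tau(n)+o(1)\qquad(h\to0).$$
By Markov's inequality, (4.2) holds with probability bounded away from zero for small $h$. The other assertions hold with probability tending to one, by Lemma 4.1(b),(c). Some realization therefore satisfies them all. □

## 5 Existence of small mixtures

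**Theorem 5.1.** Suppose Assumption 3.1 holds. Let $0<\varepsilon<1$, and let $n\ge1$ satisfy $\tau(n)\le\varepsilon/2$. For every policy $\pi$ there is a Markov policy $\sigma$, which is a mixture of at most
$$1+\lceil e\,m(n+1)\ln(2/\varepsilon)\rceil\tag{5.1}$$
deterministic Markov policies, such that
$$V(\sigma)=V(\pi)\qquad\text{and}\qquad\|C^\sigma-C^\pi\|\le\varepsilon.$$
If $m\ge1$ and the rates are bounded by $\Lambda$, then $\lambda$ and $n$ can be chosen so that (5.1) is at most
$$(e+o(1))\,m\,\frac{\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0),\tag{5.2}$$
where the $o(1)$ term depends only on $\varepsilon$ and $\Lambda T$.

*Proof.* For $m=0$ this is Lemma 4.2, so let $m\ge1$. Put $v=V(\pi)$, take $\theta$ from Lemma 4.4, and set
$$L=\lceil\theta^{-1}\ln(2/\varepsilon)\rceil,\qquad w_l=\theta(1-\theta)^{l-1}\quad(1\le l\le L),\qquad w=(1-\theta)^L<\varepsilon/2.$$
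Fix $\rho>0$ with $w+\rho<\varepsilon/2$. A small $\delta>0$ will be chosen below.

By Lemma 3.1 we may take $\pi$ Markov. Lemma 4.3 gives a thin policy $\psi_0$. For $l=1,\dots,L$, apply Lemma 4.4 to $\psi_{l-1}$ to obtain $f_l$ and $\psi_l$. All their performance vectors lie in $F(v)$. Consider the flow
$$\bar\eta=\sum_{l=1}^Lw_l\eta^{f_l}+w\,\eta^{\psi_L},$$
with performance vector $\bar v\in F(v)$ and running cost $\bar C$. Summing (4.1) and (4.2) with weights $(1-\theta)^{l-1}$ gives
$$|\bar v-v|\le(L+1)\delta,\qquad\|\bar C-C^\pi\|\le\tau(n)+(L+1)\delta.$$

The point $v$ is relatively interior to $F(v)$. So for small $\delta$,
$$v'=v+\frac{1-\rho}{\rho}(v-\bar v)\in F(v).$$
Put $w_0=(1-\rho)w+\rho$. By the convexity of $\mathcal U$ and Lemma 4.2, there is a deterministic Markov policy $f_0$ with
$$w_0V(f_0)=(1-\rho)wV(\psi_L)+\rho v'.$$
Let $\sigma$ be a Markov policy generating $w_0\eta^{f_0}+(1-\rho)\sum_{l=1}^Lw_l\eta^{f_l}$. Then $V(\sigma)=(1-\rho)\bar v+\rho v'=v$. Moreover,
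$$C^\sigma-\bar C=(1-\rho)w\,(C^{f_0}-C^{\psi_L})+\rho\,(C^{f_0}-\bar C).$$
Hence $\|C^\sigma-C^\pi\|\le\tau(n)+w+\rho+(L+1)\delta$, which is at most $\varepsilon$ for small $\delta$.

For bounded rates take $\lambda\equiv\Lambda$. By (3.2) and Stirling's formula, we may take $n=(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. This gives (5.2). □

**Theorem 5.2.** Suppose Assumptions 3.1, 3.2, 4.1 and 5.1 of [7] hold, each $c_j$ is lower semicontinuous, and problem (2.1) is feasible. Then (2.1) has an optimal Markov policy. Moreover, for $\varepsilon$ and $n$ as in Theorem 5.1, there is a mixture $\sigma$ of at most (5.1) deterministic Markov policies with
$$V_0(\sigma)=V^*,\qquad V_k(\sigma)\le d_k\quad(1\le k\le N),\qquad\|(C^\sigma-b)^+\|\le\varepsilon.$$
For $m=0$, $\sigma$ is an optimal deterministic Markov policy.

*Proof.* We use Theorem 4.2 of [7] and the discussion preceding its Theorem 5.1. Under the stated assumptions, the occupation measures form a compact set in a topology at least as strong as the weak topology, and every $V_k$ is continuous on this set.

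The $j$th running constraint is equivalent to
$$\int_0^T\chi(t)\langle\eta_t,c_j\rangle\,dt\le\int_0^T\chi(t)b_j(t)\,dt\quad\text{for all continuous }\chi\ge0.$$
Each left side is lower semicontinuous in the occupation measure. The feasible set is therefore compact, and the maximum is attained. By Lemma 3.1 it is attained by a Markov policy. In view of Remark 3.1, Theorem 5.1 applies to this policy. □

We now show that the order in (5.2) cannot be lowered, even if a loss of $\varepsilon$ in reward is allowed.

**Theorem 5.3.** There is an absolute constant $\varepsilon_0>0$ with the following property. For every $m\ge1$ there is a model satisfying the hypotheses of Theorem 5.2, with $T=1$, $N=0$, countably many states, $m+1$ actions, rates at most one and rewards in $[0,1]$, such that, for every $0<\varepsilon\le\min(\varepsilon_0,m^{-20})$, any mixture $\sigma$ with
$$V_0(\sigma)\ge V^*-\varepsilon,\qquad\|(C^\sigma-b)^+\|\le\varepsilon\tag{5.3}$$
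has at least
$$\frac m{400}\cdot\frac{\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$
components.

*Proof. The model.* The model has one block for each $j\ge2$. Block $j$ will force the mixture to contain many components of weight about $2^{-j}/m$ or less. Put
$$\gamma_j=\frac1{j(j-1)},\qquad n_j=\Big\lceil\frac j{\ln j}\Big\rceil,\qquad s_j=\frac{2^{-j}}m.$$
The states are $(j,i)$, $0\le i\le n_j$. The process starts at $(j,0)$ with probability $\gamma_j$, and $(j,n_j)$ is absorbing and costless. The actions are $0,1,\dots,m$.

Divide $[1/j,1/(j-1))$ into $n_j$ consecutive equal intervals $I_{j,i}$, $0\le i<n_j$. Let $\chi_{j,i}$ be the tent function of height one on $I_{j,i}$. From $(j,i)$ with $i<n_j$, the process jumps at rate $\chi_{j,i}(t)$ under every action. Action $0$ leads to $(j,i+1)$, and the other actions lead to $(j,n_j)$. For $1\le a\le m$ put
$$c_a\big(t,(j,i),a'\big)=\chi_{j,i}(t)I_{\{a'=a\}},\qquad r_0=\sum_{a=1}^mc_a,\qquad g_0=0.$$
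The assumptions of [7] hold with $\omega\equiv1$ and $\omega'(j,i)=\sqrt j$.

Let $\rho_j=1-e^{-\gamma_j/(2n_j)}$ and
$$D_{j,i}(t)=\gamma_j\rho_j^{\,i}\,\chi_{j,i}(t)\exp\Big(-\int_0^t\chi_{j,i}\Big),\qquad\text{so that}\quad\int_0^1D_{j,i}=\gamma_j\rho_j^{\,i+1}.$$
The bounds are $b_a=s_jD_{j,i}$ on $I_{j,i}$.

Fix a block $j$ and a Markov policy $\phi$. Write the probability of being in $(j,i)$ at the start of $I_{j,i}$ as $\gamma_j\rho_j^{\,i}y_i$. Then $y_0=1$ and, for $t\in I_{j,i}$,
$$C_a^\phi(t)=y_iD_{j,i}(t)\,\phi(a|t,(j,i)),\qquad y_i-y_{i+1}=\frac1{\gamma_j\rho_j^{\,i+1}}\sum_{a=1}^m\int_{I_{j,i}}C_a^\phi.\tag{5.4}$$
We define $y_{n_j}\ge0$ by the same recursion.

Choose each nonzero action with probability $s_j/(1-ims_j)$ in state $(j,i)$. This is possible because $n_j\le2^j$. It gives $y_i=1-ims_j$ and $C^\phi=b$. Hence the problem is feasible and $V^*=\sum_a\int_0^1b_a$.

*One block.* Let $\sigma$ mix $f_1,\dots,f_L$ with positive weights $w_l$, and suppose (5.3) holds. Then
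$$\sum_a\int_0^1(C_a^\sigma-b_a)^+\le m\varepsilon,\qquad\sum_a\int_0^1(b_a-C_a^\sigma)^+\le(m+1)\varepsilon\le2m\varepsilon.\tag{5.5}$$
Consider a block $j$ for which
$$2m\varepsilon\le s_j\gamma_j\rho_j^{\,n_j}.\tag{5.6}$$
Let $z_{l,i}=w_ly_i$, where $y_i$ is computed for $f_l$. Call $z_{l,i}-z_{l,i+1}\ge0$ the *drop* of the pair $(l,i)$. By (5.4)–(5.6), the sum of all drops is at least $mn_js_j-s_j$.

Call $(l,i)$ *heavy* if $z_{l,i}\ge2s_j$. At a time $t\in I_{j,i}$, the contribution of the heavy pairs to $C_a^\sigma(t)$ is either zero or at least $2b_a(t)$, because each $f_l$ is deterministic. In both cases it is at most $2(C_a^\sigma(t)-b_a(t))^+$. By (5.4)–(5.6) again, the drops of the heavy pairs sum to at most $s_j$.

It follows by induction on $i$ that a component with $w_l\ge3s_j$ is heavy at every stage. All such components together therefore drop by at most $s_j$. Any other component drops by at most $w_l$ in total. Consequently,
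$$\sum_{l:\,w_l<3s_j}\frac{w_l}{s_j}\ge mn_j-2.\tag{5.7}$$

*All blocks.* For large $j$ we have $\rho_j\ge j^{-3}$, and so $\rho_j^{\,n_j}\ge j^{-3}e^{-3j}$. Hence there is an absolute constant $c_0>0$ with
$$2^{-j}\gamma_j\rho_j^{\,n_j}\ge c_0e^{-4j}\qquad(j\ge2).$$
Put $\ell=\ln(1/\varepsilon)$ and $J=\lfloor\ell/5\rfloor$. We have $m^2\varepsilon\le\varepsilon^{9/10}$ and $e^{-4J}\ge\varepsilon^{4/5}$. So (5.6) holds for $2\le j\le J$, provided $\varepsilon_0$ is small enough.

Sum (5.7) over these $j$. For a fixed $l$, the terms $w_l/s_j$ that occur are below $3$ and form a geometric progression with ratio $2$. Their sum is therefore below $6$. Thus
$$6L\ge m\sum_{j=2}^J(n_j-2)=\Big(\frac1{50}+o(1)\Big)\frac{m\ell^2}{\ln\ell},$$
where the $o(1)$ term does not depend on $m$. This proves the theorem. □

**Remark 5.1.** Under Assumption 3.1 alone, the time average in Theorem 5.1 cannot be replaced by an essential supremum. Take $T=2$, $m=1$, $A=[0,1]$ and $S=\{o\}\cup[0,1]^2$. The process starts at $o$ and, during $[0,1]$, jumps at rate one to $(t,a)$. There are no other jumps.

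Let $\Gamma_1,\Gamma_2,\dots$ be a countable algebra generating the Borel sets of the square. Split $(1,2)$ into countably many intervals, and let $c(t,x,a)=I_{\Gamma_i}(x)$ on the $i$th one and $c=0$ at other times. If $\pi$ chooses actions uniformly, its state law at time one is absolutely continuous on the square. A finite mixture $\sigma$ puts mass $1-e^{-1}$ on finitely many graphs. Approximating their union by the sets $\Gamma_i$ gives
$$\operatorname*{ess\,sup}_t\big(C^\sigma(t)-C^\pi(t)\big)\ge1-e^{-1}.$$

## 6 Conclusion

Under drift and growth conditions, any finite number of total criteria can be preserved exactly by a mixture whose size does not depend on that number. Bounded running costs can in general only be approximated, in time average. For $m\ge1$ such costs, unit horizon and rates at most one, the worst-case number of deterministic Markov policies needed for accuracy $\varepsilon$ has order $m\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$. We have not determined the best constant. For unbounded rates, (5.1) remains an upper bound, but we do not claim that it is sharp.
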